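# Accelerated Zeroth-Order Quasar-Convex Optimization without Stochastic Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gbaguidi and Hermant showed that a zeroth-order continuized Nesterov method minimizes smooth quasar-convex functions at an accelerated rate from noisy function values. We give a short, self-contained proof of their convergence bounds, for the same algorithm and parameters and with slightly smaller constants. An ordinary integral over one waiting time replaces the stochastic calculus, and yields the continuous-time and discrete-time bounds together. The variance analysis reduces to a single inequality, obtained from the symmetries of the sphere.

**Key words.** Quasar-convexity, zeroth-order optimization, continuized acceleration

**MSC codes.** 90C15, 90C26, 90C56

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\mathbb E_\xi[f(x,\xi)],\tag{1.1}$$

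when an algorithm can sample $\xi$ and evaluate $f(\cdot,\xi)$, but has no access to gradients. We write $f^*$ for the minimum, and call $\tilde x$ an $\varepsilon$-optimal point if $f(\tilde x)-f^*\le\varepsilon$.

**Momentum under convexity.** For smooth convex $f$, finite differences combined with momentum give an $\varepsilon$-optimal point in $\mathcal O(d/\sqrt\varepsilon)$ iterations [7, 13]. The method of Gorbunov et al. [7] couples a gradient step with a mirror step, following [1]. Its analysis uses convexity twice: to compare the query point with a minimizer, and to compare it with the previous iterate.

**Momentum under quasar-convexity.** The following condition keeps only the first comparison.

**Assumption 1.1.** There are $\tau\in(0,1]$ and a minimizer $x^*$ of $f$ such that

$$\tau\,(f(x)-f^*)\le\langle\nabla f(x),x-x^*\rangle\qquad\text{for all }x\in\mathbb R^d.$$

Hinder et al. [10] recover the second comparison by a line search that uses gradients. Wang and Wibisono [14] avoid the search with the continuized method of Even et al. [3], which takes its steps at random times. Gbaguidi and Hermant [6] extend this approach to noisy function values and mirror steps.

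**The cost of the continuized analysis.** Continuized methods are usually studied as Poisson-driven stochastic differential equations, through an Itô formula and martingale stopping [3, 6, 9, 14]. The recent Euclidean analysis of inexact oracles in [11] also rests on the Poisson compensator. In [6], the Itô formula has to be extended, because the Bregman term of the Lyapunov function need not be differentiable. That proof also uses separate variance bounds in two norms, and a mixed moment inequality from [7].

**One waiting time as an alternative.** All we need in place of stochastic calculus is that, for $\psi\in C^1([a,t])$,

$$\int_a^t e^{a-s}\big(\psi(s)-\psi'(s)\big)\,ds+e^{a-t}\psi(t)=\psi(a).\tag{1.2}$$

This holds because the integrand is the derivative of $-e^{a-s}\psi(s)$. Since $e^{a-s}$ is the density of the next step time, (1.2) supplies the missing comparison with the previous iterate, on average and without convexity.

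The identity is classical. Zhang and Cutkosky [15, Lemma 3.1] use its untruncated form for randomly scaled steps in non-convex optimization. Conditioning on the next jump is standard for piecewise deterministic processes [2], and a stepwise potential argument with random evaluation times appears in [8] for the heavy-ball method.

**Contributions.** We reprove Theorems 3.1–3.3 of [6] using only calculus and elementary probability. The algorithm is that of [6], and so is the Lyapunov function up to deterministic terms. There are two simplifications.

- Identity (1.2) gives one estimate, Proposition 4.1, whose two limits are the continuous-time and the discrete-time theorem.
- The second-order errors of the gradient step and the mirror step are bounded together, by symmetry, in Lemma 2.5.

Theorems 3.1 and 3.2 are obtained with no additional hypothesis. In Theorem 3.3 we exclude a regime in which the starting point is already $\varepsilon$-optimal. Remark 3.4 shows that the statement is false without some such exclusion.

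## 2. The zeroth-order continuized method

Let $u$ and $v$ be uniform on the Euclidean unit ball and unit sphere of $\mathbb R^d$, respectively. Fix $p\in[1,2]$ with conjugate exponent $q\in[2,\infty]$. Let $h:\mathbb R^d\to\mathbb R$ be differentiable and $1$-strongly convex for $\|\cdot\|_p$, and set

$$V(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad \operatorname{Prox}_z(w)=\operatorname*{argmin}_{y\in\mathbb R^d}\{\langle w,y\rangle+V(z,y)\}.$$

Thus $V(x,y)\ge\frac12\|x-y\|_p^2$. Throughout, $\kappa_d$ is any constant such that

$$\mathbb E\|v\|_q^2\le\kappa_d.\tag{2.1}$$

In [6], $\kappa_d=\min\{q-1,16\log d-c\}\,d^{2/q-1}$, with $c=8$ in one place and $c=1$ in others. Both choices satisfy (2.1) whenever they are positive, that is, for $d\ge2$ (Lemma A.1).

### 2.1. The method

For a smoothing parameter $\alpha>0$ and a batch size $m\ge1$, the gradient estimator is

$$g(x)=\frac{d}{\alpha m}\sum_{i=1}^m\big(f(x+\alpha v,\xi_i)-f(x,\xi_i)\big)\,v,$$

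where $\xi_1,\dots,\xi_m$ are independent copies of $\xi$, independent of $v$. Let $g_0,g_1,\dots$ be independent copies of the random map $g$. Independently of these, let $T_0=0$ and let the increments $T_{k+1}-T_k$ be i.i.d. exponential with mean $1$.

Given $\gamma,C>0$ and $\tilde x_0=\tilde z_0=x_0$, the algorithm is

$$\begin{aligned}
\tilde y_k&=\tilde z_k+(T_k/T_{k+1})^{2/\tau}(\tilde x_k-\tilde z_k),\\
\tilde x_{k+1}&=\tilde y_k-\gamma\,g_k(\tilde y_k),\\
\tilde z_{k+1}&=\operatorname{Prox}_{\tilde z_k}\!\Big(\tfrac{2CT_{k+1}}{\tau}\,g_k(\tilde y_k)\Big).
\end{aligned}\tag{ZO-NEM}$$

Its continuous-time version is $x_t=z_t=x_0$ on $[0,T_1)$ and, for $k\ge1$,

$$x_t=\tilde z_k+(T_k/t)^{2/\tau}(\tilde x_k-\tilde z_k),\qquad z_t=\tilde z_k\qquad(T_k\le t<T_{k+1}).\tag{2.2}$$

Between steps, (2.2) solves $\dot x_t=\frac{2}{\tau t}(z_t-x_t)$ and $\dot z_t=0$. It is therefore the process (ZO-CNM) of [6], with $\eta_t=2/(\tau t)$, $\gamma_t=\gamma$ and $\gamma'_t=2Ct/\tau$.

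We recall the standard inequality for a mirror step.

**Lemma 2.1.** *If $z^+=\operatorname{Prox}_z(w)$, then $V(z^+,x^*)-V(z,x^*)\le\langle w,x^*-z\rangle+\frac12\|w\|_q^2$.*

*Proof.* Optimality gives $\nabla h(z^+)=\nabla h(z)-w$. By the definition of $V$, the left side then equals $\langle w,x^*-z\rangle+\langle w,z-z^+\rangle-V(z,z^+)$. The last two terms sum to at most $\|w\|_q\|z-z^+\|_p-\frac12\|z-z^+\|_p^2\le\frac12\|w\|_q^2$. ∎

### 2.2. Analysis tools: smoothing and symmetry

**Assumption 2.2.** Each $\nabla f(\cdot,\xi)$ is $L(\xi)$-Lipschitz for $\|\cdot\|_2$, and $\mathbb E[L(\xi)^2]\le L^2$ for some $L>0$.

In particular,

$$|f(y,\xi)-f(x,\xi)-\langle\nabla f(x,\xi),y-x\rangle|\le\tfrac12L(\xi)\|y-x\|_2^2.\tag{2.3}$$

Taking expectations shows that $\nabla f=\mathbb E_\xi\nabla f(\cdot,\xi)$, so $\nabla f$ is $L$-Lipschitz.

We smooth $f$ over a ball, as in [5, 12]. Smoothing preserves quasar-convexity up to an additive error [4, 6], and we absorb that error into the function. Define

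$$b=L\alpha^2\,\mathbb E\|u\|_2^2=\frac{L\alpha^2d}{d+2},\qquad F(x)=\mathbb E f(x+\alpha u)-f^*-\frac b\tau,\qquad A=\frac b\tau+\frac b2.$$

**Lemma 2.3.** *Under Assumptions 1.1 and 2.2, $\nabla F$ is $L$-Lipschitz, and for every $x$:*

- *(i) $\mathbb E\,g(x)=\nabla F(x)$ and $\|\nabla F(x)-\nabla f(x)\|_2\le L\alpha$;*
- *(ii) $f(x)-f^*\le F(x)+A$;*
- *(iii) $\tau F(x)\le\langle\nabla F(x),x-x^*\rangle$.*

*Proof.* We have $\nabla F(x)=\mathbb E\nabla f(x+\alpha u)$, which gives the Lipschitz bound and the inequality in (i). The area of the unit sphere is $d$ times the volume of the unit ball, so the divergence theorem gives $\nabla F(x)=\frac d\alpha\mathbb E[f(x+\alpha v)v]$. This equals $\mathbb E\,g(x)$ because $\mathbb Ev=0$.

Since $\mathbb Eu=0$, statements (ii) and (iii) follow by averaging, respectively,

$$f(x)\le f(x+\alpha u)-\alpha\langle\nabla f(x),u\rangle+\tfrac12L\alpha^2\|u\|_2^2$$

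and

$$\begin{aligned}\tau\big(f(x+\alpha u)-f^*\big)&\le\langle\nabla f(x+\alpha u),x+\alpha u-x^*\rangle\\&\le\langle\nabla f(x+\alpha u),x-x^*\rangle+\alpha\langle\nabla f(x),u\rangle+L\alpha^2\|u\|_2^2.\qquad∎\end{aligned}$$

**Assumption 2.4 (Strong growth).** There are $\rho\ge1$ and $\sigma\ge0$ such that $\mathbb E_\xi\|\nabla f(x,\xi)\|_2^2\le\rho\|\nabla f(x)\|_2^2+\sigma^2$ for all $x$.

From now on, the parameters are those of [6]:

$$\gamma=\frac{m}{4dL(\rho+m-1)},\qquad C=\frac{\tau^2m^2}{384\,d^2L\kappa_d(\rho+m)(\rho+m-1)}.\tag{2.4}$$

The second-order errors of the two steps will appear only through the combination

$$Q(w)=\frac{L\gamma^2}{2}\|w\|_2^2+\frac{2C}{\tau^2}\|w\|_q^2.$$

One variance bound therefore suffices. It is proved in Appendix A.1.

**Lemma 2.5.** *Under Assumptions 1.1, 2.2 and 2.4, for every $x$,*

$$\mathbb E\,Q(g(x))\le\gamma\|\nabla F(x)\|_2^2+3B,\qquad\text{where}\quad B=\frac{L\alpha^2(d+16)}{192d}+\frac{\sigma^2}{24dLm}.$$

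## 3. Convergence results

In this section and the next, Assumptions 1.1, 2.2 and 2.4 hold and the parameters are given by (2.4). We write

$$V_0=V(x_0,x^*),\qquad R=\frac{384d^2\kappa_dL}{\tau^2}\Big(\frac{\rho+m}{m}\Big)^2V_0,$$

so that $V_0/C\le R$. The theorems are numbered as in [6].

**Theorem 3.1.** *For every $t>0$, the process (2.2) satisfies $\mathbb E[f(x_t)-f^*]\le R/t^2+Bt+A$. Explicitly,*

$$\mathbb E[f(x_t)-f^*]\le\frac{384d^2\kappa_dL}{\tau^2t^2}\Big(\frac{\rho+m}{m}\Big)^2V_0+\Big[\frac{L\alpha^2(d+16)}{192d}+\frac{\sigma^2}{24dLm}\Big]t+\frac{\alpha^2Ld(\tau+2)}{2\tau(d+2)}.$$

**Theorem 3.2.** *For every $k\ge1$, the iterates of (ZO-NEM) satisfy*

$$\mathbb E\big[T_k^2(f(\tilde x_k)-f^*)\big]\le R+A\,k(k+1)+B\,k(k+1)(k+2).$$

*Sketch of proof.* Starting from time $T_k$, let $\psi(s)$ be the value of the Lyapunov function at time $s$ if no further step has occurred. A step at time $s$ brings it to at most $\psi(s)-\psi'(s)$ on average. By (1.2), its mean does not increase from one step to the next. Section 4 gives the complete argument for both theorems.

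Tuning $k$, $m$ and $\alpha$ gives the complexity of the algorithm.

**Theorem 3.3.** *Let $\varepsilon>0$, $\delta_0>1$ and $\delta_1\in(0,1]$, and set*

$$K=\frac{40d(\rho+1)}{\delta_1\tau}\Big(\frac{\delta_0\kappa_dLV_0}{\varepsilon}\Big)^{1/2}.$$

*Suppose that $K\ge12$, which is automatic if $x_0$ is not $\varepsilon$-optimal. Take $k=\lceil K\rceil$ and*

$$m=\Big\lceil\frac{80\sigma^2(\rho+1)}{\tau}\Big(\frac{\delta_0^3\kappa_dV_0}{\delta_1^6\varepsilon^3L}\Big)^{1/2}\Big\rceil,\qquad\alpha=\frac13\Big(\frac{\varepsilon^3\tau^4\delta_1^6}{(d+17)^2(\rho+1)^2\delta_0^3L^3\kappa_dV_0}\Big)^{1/4},$$

*with $m=1$ if $\sigma=0$. Then $f(\tilde x_k)-f^*\le\varepsilon$ with probability at least $1-\delta_0^{-1}-e^{-(\delta_1-1-\log\delta_1)k}$.*

**Remark 3.4 (On the condition $K\ge12$).** We have $f(x_0)-f^*\le\frac L2\|x_0-x^*\|_2^2\le LV_0$. Also $\kappa_d\ge\mathbb E\|v\|_\infty^2\ge1/d$. Hence $K>80$ whenever $f(x_0)-f^*>\varepsilon$.

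No lower bound on $K$ is stated in [6], but one is needed. Take $f(x,\xi)=h(x)=\frac12\|x\|_2^2$, with $L=\tau=\rho=\sigma=\kappa_d=\varepsilon=1$, $\delta_0=4$ and $\delta_1=1/10$. As $x_0\to0$ with $x_0\ne0$, we get $k=1$ and $\alpha\to\infty$. The output

$$\tilde x_1=x_0-\tfrac14\big(\langle x_0,v\rangle+\alpha/2\big)v$$

has norm at least $\alpha/8-\|x_0\|_2$. For small $x_0$ it is therefore never $\varepsilon$-optimal, although the stated probability exceeds $1/2$.

**Comparison with Gbaguidi and Hermant [6].** Their constants $R$ and $A$ are the same as above. Their $B$ is larger, with $d+17$ and $12$ in place of $d+16$ and $24$. The values of $k$, $m$ and $\alpha$ in Theorem 3.3 are theirs.

The proof below needs no Poisson measure, Itô formula or stopping theorem. It never differentiates $V$, and it needs no moment estimate on the iterates. The inequality $\mathbb E[\langle w,v\rangle^2\|v\|_q^2]\le6\kappa_d\|w\|_2^2/d$, taken in [6] from [7, Lemma 1] for $d\ge8$, is replaced by the exact identity (A.1).

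Lemma 2.5 also repairs a step of the original argument, since the $\alpha^2$ term in [6, Lemma 2.7] is too small in high dimension. For the quadratic above, with $m=1$, $q=2$ and $\sigma\to0$, that lemma bounds $\|g(0)\|_2^2=d^2\alpha^2/4$ by $50d\alpha^2$. This fails for $d>200$.

## 4. Proofs of convergence

Theorems 3.1 and 3.2 are two limits of the following estimate.

**Proposition 4.1.** *Let $t>0$ and $S_k=\min(T_k,t)$. For every $k\ge0$,*

$$\mathbb E\big[S_k^2(f(x_{S_k})-f^*)\big]\le R+A\,\mathbb E[S_k^2]+B\,\mathbb E[S_k^3].\tag{4.1}$$

*Proof.* Define

$$\varphi(s,x,z)=s^2F(x)+\frac1CV(z,x^*)-Bs^3,\qquad\Phi_k=\varphi(S_k,x_{S_k},z_{S_k}).$$

Lemma 2.3(ii) gives

$$\Phi_k\ge S_k^2(f(x_{S_k})-f^*)-AS_k^2-BS_k^3.$$

In particular $\Phi_k\ge-At^2-Bt^3$, so the expectations below are well defined and Tonelli's theorem applies. Since $\Phi_0=V_0/C\le R$, it suffices to prove that $\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k$.

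Condition on the history $\mathcal F_k$ generated by $T_1,\dots,T_k$ and $g_0,\dots,g_{k-1}$. If $T_k\ge t$, then $\Phi_{k+1}=\Phi_k$. Otherwise put $a=T_k$ and $z=\tilde z_k$. For $s\in[a,t]$, let

$$y=y(s)=z+(a/s)^{2/\tau}(\tilde x_k-z),$$

with $y(s)\equiv x_0$ if $k=0$. Set

$$\psi(s)=\varphi(s,y,z),\qquad J(s)=\mathbb E_g\,\varphi\Big(s,\ y-\gamma g(y),\ \operatorname{Prox}_z\big(\tfrac{2Cs}{\tau}g(y)\big)\Big).$$

Thus $\psi(s)$ is the value just before a step at time $s$, and $J(s)$ is the mean value just after it.

The point $z$ is fixed and $y'(s)=\frac{2}{\tau s}(z-y)$. Hence $\psi\in C^1([a,t])$ and

$$\psi'(s)=2sF(y)+\frac{2s}{\tau}\langle\nabla F(y),z-y\rangle-3Bs^2.\tag{4.2}$$

To bound $J$, apply $F(y-\gamma w)\le F(y)-\gamma\langle\nabla F(y),w\rangle+\frac{L\gamma^2}{2}\|w\|_2^2$ to the gradient step and Lemma 2.1 to the mirror step. Using Lemma 2.3(i) and then Lemma 2.5, we obtain

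$$\begin{aligned}J(s)-\psi(s)&\le\frac{2s}{\tau}\langle\nabla F(y),x^*-z\rangle+s^2\Big(\mathbb E_g\,Q(g(y))-\gamma\|\nabla F(y)\|_2^2\Big)\\&\le\frac{2s}{\tau}\langle\nabla F(y),x^*-z\rangle+3Bs^2.\end{aligned}\tag{4.3}$$

When (4.2) and (4.3) are added, both $z$ and $B$ cancel. By Lemma 2.3(iii),

$$J(s)-\psi(s)+\psi'(s)\le\frac{2s}{\tau}\Big(\tau F(y)-\langle\nabla F(y),y-x^*\rangle\Big)\le0.$$

Finally, given $\mathcal F_k$, the time $T_{k+1}$ is independent of $g_k$ and has density $e^{a-s}$ on $(a,\infty)$. It exceeds $t$ with probability $e^{a-t}$. So $J\le\psi-\psi'$ and (1.2) give

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]=\int_a^te^{a-s}J(s)\,ds+e^{a-t}\psi(t)\le\psi(a)=\Phi_k.\qquad∎$$

### 4.1. Continuous time: proof of Theorem 3.1

The integrand on the left of (4.1) is non-negative. Keeping only the event $\{T_k\ge t\}$, and using $S_k\le t$ on the right, we get

$$t^2\,\mathbb E\big[(f(x_t)-f^*)\mathbf 1_{\{T_k\ge t\}}\big]\le R+At^2+Bt^3.$$

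Since $T_k\uparrow\infty$ almost surely, the theorem follows by monotone convergence as $k\to\infty$. ∎

### 4.2. Discrete time

#### 4.2.1. Proof of Theorem 3.2

Keep instead the event $\{T_k\le t\}$ in (4.1), and use $S_k\le T_k$:

$$\mathbb E\big[T_k^2(f(\tilde x_k)-f^*)\mathbf 1_{\{T_k\le t\}}\big]\le R+A\,\mathbb E[T_k^2]+B\,\mathbb E[T_k^3].$$

The law of $T_k$ is $\Gamma(k,1)$, so $\mathbb E[T_k^2]=k(k+1)$ and $\mathbb E[T_k^3]=k(k+1)(k+2)$. The theorem follows by monotone convergence as $t\to\infty$. ∎

#### 4.2.2. Proof of Theorem 3.3

Put $\bar\varepsilon=\delta_1^2\varepsilon/\delta_0$. The choices in the statement give

$$K^2\bar\varepsilon=\frac{1600d^2(\rho+1)^2\kappa_dLV_0}{\tau^2},\qquad L\alpha^2=\frac{40d\tau\bar\varepsilon}{9(d+17)K},\qquad\frac{\sigma^2}{dLm}\le\frac{\bar\varepsilon}{2K}.$$

Since $(\rho+m)/m\le\rho+1$ and $\tau\le1$, it follows that

$$R\le\frac{K^2\bar\varepsilon}{4},\qquad A\le\frac{3L\alpha^2}{2\tau}\le\frac{20\bar\varepsilon}{3K},\qquad B\le\Big(\frac5{216}+\frac1{48}\Big)\frac{\bar\varepsilon}{K}\le\frac{\bar\varepsilon}{20K}.$$

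From $K\ge12$ we have $(k+1)/k\le13/12$ and $(k+2)/K\le5/4$. Theorem 3.2 therefore yields

$$\mathbb E\big[T_k^2(f(\tilde x_k)-f^*)\big]\le k^2\bar\varepsilon\Big[\frac14+\frac{13}{12}\Big(\frac59+\frac1{16}\Big)\Big]\le k^2\bar\varepsilon.$$

If $f(\tilde x_k)-f^*>\varepsilon$, then either $T_k^2(f(\tilde x_k)-f^*)>\delta_0k^2\bar\varepsilon$ or $T_k\le\delta_1k$. By Markov's inequality, the first event has probability at most $1/\delta_0$. For the second, take $\lambda=1/\delta_1-1\ge0$:

$$\mathbb P(T_k\le\delta_1k)\le e^{\lambda\delta_1k}\,\mathbb E[e^{-\lambda T_k}]=e^{\lambda\delta_1k}(1+\lambda)^{-k}=e^{-(\delta_1-1-\log\delta_1)k}.\qquad∎$$

## Appendix A. Technical lemmas

### A.1. Variance control: proof of Lemma 2.5

Both $Q$ and the law of $v$ are invariant under sign changes and permutations of the coordinates. Sign changes give $\mathbb E[Q(v)v_iv_j]=0$ for $i\ne j$. Permutations show that the $d$ numbers $\mathbb E[Q(v)v_i^2]$ are equal, and their sum is $\mathbb E\,Q(v)$. Hence

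$$\mathbb E\big[Q(v)\langle w,v\rangle^2\big]=\frac{\|w\|_2^2}{d}\,\mathbb E\,Q(v)\qquad\text{for all }w\in\mathbb R^d.\tag{A.1}$$

By (2.4), $2C\kappa_d/\tau^2\le L\gamma^2/12$. So (2.1) gives $\mathbb E\,Q(v)\le(\frac12+\frac1{12})L\gamma^2\le\frac23L\gamma^2$.

Let $G=\frac1m\sum_i\nabla f(x,\xi_i)$ and $\bar L=\frac1m\sum_iL(\xi_i)$. Both are independent of $v$, and $\mathbb E[\bar L^2]\le L^2$ by Jensen's inequality. With $\beta=(\rho+m-1)/m\ge1$, independence of the $\xi_i$ and Assumption 2.4 give

$$\mathbb E\|G\|_2^2=\frac1m\mathbb E\|\nabla f(x,\xi)\|_2^2+\frac{m-1}{m}\|\nabla f(x)\|_2^2\le\beta\|\nabla f(x)\|_2^2+\frac{\sigma^2}{m}.$$

By (2.3), $g(x)=d(\langle G,v\rangle+\theta)v$ with $|\theta|\le\alpha\bar L/2$. Since $Q$ is homogeneous of degree two and $(r+\theta)^2\le3r^2+\frac32\theta^2$ for real $r$,

$$Q(g(x))\le d^2\Big(3\langle G,v\rangle^2+\frac38\alpha^2\bar L^2\Big)Q(v).$$

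Take expectations using (A.1), and then use $dL\gamma=1/(4\beta)\le1/4$:

$$\begin{aligned}\mathbb E\,Q(g(x))&\le\frac23L\gamma^2\Big(3d\beta\|\nabla f(x)\|_2^2+\frac{3d\sigma^2}{m}+\frac38d^2\alpha^2L^2\Big)\\&\le\frac\gamma2\|\nabla f(x)\|_2^2+\frac{\sigma^2}{8dLm}+\frac{L\alpha^2}{64}.\end{aligned}$$

By Lemma 2.3(i),

$$\frac\gamma2\|\nabla f(x)\|_2^2\le\gamma\|\nabla F(x)\|_2^2+\gamma L^2\alpha^2\le\gamma\|\nabla F(x)\|_2^2+\frac{L\alpha^2}{4d}.$$

The three constant terms add up to $3B$. ∎

### A.2. The dimension constant

The bound below is stated in [7, Lemma 1] for $d\ge8$. It serves only to check (2.1) for the values of $\kappa_d$ used in [6]. We include a proof by the usual Gaussian representation of $v$.

**Lemma A.1.** *For $d\ge2$ and $q\in[2,\infty]$, $\ \mathbb E\|v\|_q^2\le\min\{q-1,16\log d-8\}\,d^{2/q-1}$.*

*Proof.* Let $Z$ be a standard Gaussian vector, let $2\le r<\infty$, and put $M_r=\mathbb E|Z_1|^r$. Integration by parts and Jensen's inequality give $M_r=(r-1)M_{r-2}\le(r-1)M_r^{1-2/r}$, so $M_r^{2/r}\le r-1$. The vector $Z/\|Z\|_2$ has the law of $v$ and is independent of $\|Z\|_2$. Therefore

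$$d\,\mathbb E\|v\|_r^2=\mathbb E\|Z\|_r^2\le(dM_r)^{2/r}\le(r-1)d^{2/r}.$$

For finite $q$, taking $r=q$ proves the bound with $q-1$.

Now take $r=8\log d-3$, so that $r\ge3\log d\ge2$ and $16\log d-8=2(r-1)$. If $q\le r$, the minimum in the statement is $q-1$ and we are done. If $q>r$, then $\|v\|_q\le\|v\|_r$, and so $d\,\mathbb E\|v\|_q^2\le(r-1)e^{2/3}\le16\log d-8$. ∎

## References

[1] Z. Allen-Zhu and L. Orecchia, *Linear coupling: an ultimate unification of gradient and mirror descent*, ITCS, 2017.

[2] M. H. A. Davis, *Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models*, J. Roy. Statist. Soc. Ser. B, 46 (1984), pp. 353–388.

[3] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor, *A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip*, arXiv:2106.07644, 2021.

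[4] A. A. Farzin et al., *Minimisation of quasar-convex functions using random zeroth-order oracles*, preprint, 2025.

[5] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, *Online convex optimization in the bandit setting: gradient descent without a gradient*, SODA, 2005.

[6] E. Gbaguidi and J. Hermant, *Accelerated stochastic zeroth-order quasar-convex optimization*, arXiv:2607.19965, 2026.

[7] E. Gorbunov, P. Dvurechensky, and A. Gasnikov, *An accelerated method for derivative-free smooth stochastic convex optimization*, arXiv:1802.09022, 2018.

[8] C. He and S. Zhang, *Heavy-ball method under randomized schedules*, arXiv:2609.09743, 2026.

[9] J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, and A. Rondepierre, *Continuized Nesterov acceleration for non-convex optimization*, arXiv:2512.16533, 2025.

[10] O. Hinder, A. Sidford, and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, COLT, 2020.

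[11] I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh, and A. Gasnikov, *Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle*, arXiv:2611.04597, 2026.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Y. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math., 17 (2017), pp. 527–566.

[14] J.-K. Wang and A. Wibisono, *Continuized acceleration for quasar convex functions in non-convex optimization*, arXiv:2302.07851, 2023.

[15] Q. Zhang and A. Cutkosky, *Random scaling and momentum for non-smooth non-convex optimization*, arXiv:2405.09742, 2024.
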